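# Ranking objective functions for linear-nonlinear models estimated with histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The stimulus dimension that drives a neuron can be estimated by maximizing a divergence between the prior and spike-triggered distributions of stimulus projections. In the idealized theory the squared error falls as $1/N$ with the number of spikes, and mutual information is the best Rényi divergence. In practice the distributions are histograms. We ask whether the two conclusions hold for the global maximizer of the binned objective.

We consider Poisson spikes, a known smooth density of bounded stimuli in fixed dimension, and a smooth positive gain that is constant outside the binned range. Both conclusions fail. For any diverging number of equal bins up to $N^{1-\epsilon}$, the squared error is at least of order $N^{-8/9}$. This order is reached with about $N^{1/3}$ bins, where we find the limiting distribution.

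When the irrelevant stimulus components are isotropic, this distribution ranks all smooth divergences. Least squares can then beat information by an arbitrarily large factor, each using its best bin width. For every monotone gain, a non-polynomial divergence adapted to the neuron beats all Rényi orders. Averaging the objective over the position of the bins restores the $1/N$ law and the original ranking, provided the number of bins grows as a power of $N$ strictly between $1/4$ and $1/3$.

## 1 Introduction

Many sensory neurons are well described by a linear filter followed by a nonlinearity. With a single relevant dimension $e$, the model is

$$P(\text{spike}\mid s)=P(\text{spike})\,g(e\cdot s).\tag{1}$$

For non-Gaussian stimuli, $e$ and the gain $g$ generally have to be estimated together. Paninski [1] and Sharpee, Rust and Bialek [2] proposed to choose the direction along which spikes change the stimulus distribution the most. Sharpee [3] compared the Rényi divergences as measures of this change. Order 2 is least squares and order 1 is mutual information. A quadratic expansion around $e$ gave a squared error ${\rm Tr}[BH^{-2}]/N$ for $N$ spikes, where $H$ is the curvature of the objective and $B/N$ is the covariance of its gradient. This error is smallest for information. It was left open whether a non-polynomial divergence could do better.

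The expansion treats the measured objective as a smooth function of direction. The objective that is computed in [2, 3] is built from histograms, and it jumps whenever a spike crosses the edge of a bin. Several related results are known. Binned information maximization is maximum likelihood with a piecewise constant gain [4]. Kernel-smoothed estimators of a single index converge at rate $N^{-1/2}$ [5, 6]. Criteria with a fixed number of sharp edges typically converge at rate $N^{-1/3}$ [7, 8], and $N^{-1/3}$ is also the upper bound obtained in [9] for least squares with a monotone gain. Convergence rates of divergence estimators are studied in [1], including bias-corrected versions that we do not treat. To our knowledge, the errors of different divergences have not been compared for the plain histogram with a growing number of bins.

Here we make this comparison, under the assumptions of Section 2 and following the approach of Kim and Pollard [7] to rough criteria. The size of each jump has two sources. One is the true difference in gain between neighboring bins, which is large for wide bins. The other is the sampling error of that difference, which is large for narrow bins. No bin width makes both negligible (Theorems 1 and 2). The second source weights firing rates differently from the first, and this changes the ranking of objective functions (Theorem 3). Averaging over bin positions removes the effect (Theorem 4).

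## 2 Binned Divergence as an Objective Function

Write a stimulus as $s=(x,z)$, with $x=e\cdot s$ and $z\in\mathbb R^{D-1}$. The dimension $D\ge2$ is fixed. We assume the following throughout.

* The stimulus density $P$ is known, smooth, compactly supported, and positive on the closed ball $|s|\le L$.
* The gain $g$ is smooth, positive and nonconstant, with mean one. Its derivative vanishes outside a compact subset of $(-L,L)$.
* The stimuli that elicit spikes form a Poisson process $\Pi$ of intensity $\nu(ds)=Ng(x)P(s)\,ds$. This is the limit of many frames with a small spike probability per frame.
* The function $f$ is continuous on $[0,\infty)$, grows at most polynomially, and is smooth with $f''>0$ on $(0,\infty)$.
* The range $[-L,L]$ is divided into $m$ bins of width $h=2L/m$, where $m\to\infty$ and $\ln m/\ln N\to\beta\in[0,1)$.

The edges are $x_j=-L+jh$ for $0\le j\le m$. Bin $j$ is $[x_{j-1},x_j)$, and two outer bins, $j=0$ and $j=m+1$, collect the tails. For a unit vector $v$, let $A_j(v)$ be the set of stimuli whose projection $v\cdot s$ falls in bin $j$. Let $P_j(v)$ be its probability and $n_j(v)$ its spike count. The objective, multiplied by $N$, is

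$$\mathcal L(v)=\sum_jNP_j(v)\,f\!\left(\frac{n_j(v)}{NP_j(v)}\right).\tag{2}$$

Rényi order $\alpha>0$ corresponds to $f(y)=y^\alpha/(\alpha-1)$, or to $y\ln y$ for $\alpha=1$. For these choices, normalizing by the observed spike count in place of $N$ does not change the maximizer.

The estimate $\hat v$ is any measurable choice that maximizes (2), to within a fixed constant, over the hemisphere $v\cdot e\ge0$. Its error $\delta v$ is its component orthogonal to $e$, so that $\hat v\cdot e=\sqrt{1-|\delta v|^2}$. Errors are compared in probability and in distribution.

Let $p$ be the density of $x$, and put

$$q=pg,\qquad w=f''(g),\qquad \mathsf C(x)={\rm Cov}(z\mid x),\qquad \mu_x(u)=E\big[\,|u\cdot z|\;\big|\;x\big].$$

The matrices of [3] are

$$H=\int p\,w\,g'^2\,\mathsf C\,dx,\qquad B=\int q\,w^2g'^2\,\mathsf C\,dx.\tag{3}$$

Both are positive definite. For histograms, the role of $B$ is taken by the norm

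$$\Gamma_N(u)=\int\mu_x(u)\,w^2\left[Nh\,q\,g'^2+\frac{2g^2}{h^2}\right]dx.\tag{4}$$

All integrals over $x$ run over $[-L,L]$. The norm $\Gamma_N$ is of order $\Sigma=Nh+h^{-2}$.

**Conventions.** Constants $c,C$ do not depend on $N$, and $\|\cdot\|_k$ is the $L^k$ norm, $k\ge2$. We write $X\prec\sigma$ for a family of variables if, for every $\kappa>0$, all the bounds $|X|\le N^\kappa\sigma$ hold simultaneously with probability tending to one. We use three standard facts.

1. A compensated Poisson integral satisfies $\|\int\phi\,d(\Pi-\nu)\|_k\le C_k[(\int\phi^2d\nu)^{1/2}+\sup|\phi|]$.
2. A sum of $n$ centered variables with a bounded range of dependence has $L^k$ norm at most $C_k\sqrt n$ times the largest $L^k$ norm of a term.
3. For a family of polynomial size, bounds $\|X\|_k\le C_k\sigma$ for all $k$ imply $X\prec\sigma$.

Let $p(y,v)$ and $q(y,v)$ be the densities of $v\cdot s$ under $P$ and $gP$. They are smooth, and bounded away from zero for $y$ in a neighborhood of $[-L,L]$. Put

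$$\lambda_j=\nu(A_j),\qquad g_j=\frac{\lambda_j}{NP_j},\qquad \xi_j=n_j-\lambda_j,\qquad a_j=\tfrac12g_jf''(g_j).$$

Then $\lambda_j\asymp Nh$ for inner bins and $\lambda_j\asymp N$ for outer bins. The functions $g_j$ and $\ln\lambda_j$ have uniformly bounded derivatives in $v$.

Near $e$ we use the coordinates $v(t)=(\sqrt{1-|t|^2},\,t)$, with $|t|\le t_0$ small. There $|g_{j+1}-g_j|\le Ch$ for all $j$, including the outer bins, because $g$ is constant near and beyond $\pm L$.

We first describe the mean of the objective. Let $F(v)=\int p(y,v)f\big(q(y,v)/p(y,v)\big)dy$, integrated over the whole line, be the unbinned divergence.

**Lemma 1.** *On the hemisphere, $F$ is continuous and has its unique maximum at $e$. We have $E\mathcal L(v)\le NF(v)+Cm$ and $E\mathcal L(e)=NF(e)+o(N)$. For $|t|\le t_0$,*

$$E\mathcal L(t)-E\mathcal L(0)=b\cdot t-\tfrac N2\,t^THt+O\big(N|t|^2(|t|+h^2+m/N)+N^{-1}\big),\tag{5}$$

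*where the vector $b$ satisfies $|b|\le C(Nh^2+m)$.*

*Proof.* Continuity follows from dominated convergence. By Jensen's inequality $F(v)\le F(e)$, with equality only if $g(x)$ is a function of $v\cdot s$. On a small ball where $P>0$ and $g'\ne0$, this forces $v=\pm e$.

Put $y=v(t)\cdot s$ and $\bar g=E[g(x)\mid y]$. Then

$$F(0)-F(t)=E\big[f(g)-f(\bar g)-f'(\bar g)(g-\bar g)\big],$$

and $g(x)-\bar g=-g'(y)\,t\cdot(z-E[z\mid y])+O(|t|^2)$. Hence $F(0)-F(t)=\frac12t^THt+O(|t|^3)$.

Jensen's inequality also gives $\sum_jP_jf(g_j)\le F(v)$. For small $t$, the outer bins lose nothing in this inequality. The loss in an inner bin, divided by $h$, is a smooth function of $h$, $t$ and the bin center. It is even in $h$ and vanishes at $h=0$. So the total loss and its first two derivatives in $t$ are $O(h^2)$.

Finally, expand $f$ around $g_j$ in powers of $u=\xi_j/\lambda_j$. The remainder before order $l$ is at most $C|u|^l(1+|u|)^C$ for all $u\ge-1$. Also, $E\xi_j^l$ is a polynomial in $\lambda_j$ of degree at most $l/2$. Since $\lambda_j\ge N^c$, a large fixed $l$ gives

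$$E\mathcal L=N\sum_jP_jf(g_j)+\sum_j\sum_{i=0}^{l}c_i(g_j)\lambda_j^{-i}+O(N^{-1}),\tag{6}$$

with smooth functions $c_i$. The double sum and its first two derivatives are $O(m)$. The claims follow. ∎

Next we turn to the fluctuation $Z=\mathcal L-E\mathcal L$. The same expansion, taken to second order, gives $Z=Z_1+Z_2+Z_3$ with

$$Z_1=\sum_jf'(g_j)\,\xi_j,\qquad Z_2=\sum_ja_j\frac{\xi_j^2-n_j}{\lambda_j},\qquad \|Z_3\|_k\le C_k\frac{m}{\sqrt N}.\tag{7}$$

Here $Z_3$ is a sum of independent centered remainders with norms $O(\lambda_j^{-1/2})$. Define

$$\sigma(d)^2=Nd^2+Nhd+m\min(1,md),\qquad \sigma_0=1+m/\sqrt N.$$

**Lemma 2.** *(a) $Z(v)\prec\sqrt N$ on the whole sphere.*

*(b) $Z(t)-Z(t')\prec\sigma(|t-t'|)+\sigma_0$ for $|t|,|t'|\le t_0$.*

*(c) Let $\omega(\rho,\theta)$ be the supremum of $|Z(t)-Z(t')|$ over $|t|,|t'|\le\rho$ with $|t-t'|\le\theta\rho$. There are events $\Omega_N$, of probability tending to one, such that for $\rho\le2h$, $0<\theta\le1$ and every $\kappa>0$,*

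$$E[1_{\Omega_N}\,\omega(\rho,\theta)]\le C_\kappa\big(\theta^{1/4}\sqrt{\Sigma\rho}+N^\kappa\sigma_0\big).$$

*Proof.* Let $d=|t-t'|$. The stimuli that change bins between $t$ and $t'$ have $\nu$-measure at most $CN\min(1,d/h)$. The integrand of $Z_1$ changes by $O(h+d)$ on this set and by $O(d)$ elsewhere. Hence

$$\|Z_1(t)-Z_1(t')\|_k\le C_k\big(\sqrt{Nd^2+Nhd}+1\big).\tag{8}$$

We always have $\|Z_2\|_k\le C_k\sqrt m$. Suppose $d\le ch$. Then $\|\xi_j(t)-\xi_j(t')\|_k\le C_k(\sqrt{Nd}+1)$, so the $j$th term of $Z_2$ changes by $O(\sqrt{d/h}+(Nh)^{-1/2})$ in $L^k$. These changes are 1-dependent. Together with (7) and (8), this gives

$$\|Z(t)-Z(t')\|_k\le C_k(\sigma(d)+\sigma_0),\qquad \|Z(v)\|_k\le C_k\sqrt N.\tag{9}$$

Now take a net of mesh $N^{-4}$ on the sphere. For each net point, the stimuli that can change bins within distance $N^{-4}$ of it have $\nu$-measure $O(N^{-2})$. Let $\Omega_N$ be the event that each of these sets contains at most $2D$ spikes, and that $1/2\le n_j/\lambda_j\le2$ for all bins at all net points. A union bound gives $\Pr(\Omega_N)\to1$.

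On $\Omega_N$, the value of $\mathcal L$ anywhere is within $O(1)$ of its value at a nearest net point. The same holds for $E\mathcal L$ by (6). Parts (a) and (b) now follow from (9).

For (c), note that $\sigma(d)^2\le C\Sigma d$ when $d\le4h$. Chain through nets of mesh $2^{-i}\theta\rho$, stopping at mesh $N^{-4}$. Level $i$ has $O((2^i/\theta)^{D-1})$ links. By (9), the expected maximum over these links is at most

$$C_k(2^i/\theta)^{(D-1)/k}\big(\sqrt{\Sigma\,2^{-i}\theta\rho}+\sigma_0\big).$$

Sum over the $O(\ln N)$ levels, with $k$ large. ∎

At distances smaller than the bin width, the fluctuations are Brownian. The ratio $\Gamma_N/\Sigma$ is a convex combination of two fixed norms, so it converges to a norm along subsequences.

**Lemma 3.** *Suppose that $\beta\le2/5$, $\rho/h\to0$, $\Sigma\rho\to\infty$ and $\Gamma_N/\Sigma\to\Gamma$. Let $W$ be the centered Gaussian field with $W(0)=0$ and ${\rm Var}(W(\tau)-W(\tau'))=\Gamma(\tau-\tau')$. Then, jointly for any finite collection of convergent sequences $\tau_N\to\tau$,*

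$$\frac{Z(\rho\tau_N)-Z(0)}{\sqrt{\Sigma\rho}}\Rightarrow W(\tau).$$

*Proof.* For $|t|=O(\rho)$, all crossings of edge $j$ take place in the slab $E_j=\{|x-x_j|\le C\rho\}$. These slabs are disjoint. Let

$$\eta_j(t)=\int\big(1\{v(t)\cdot s\ge x_j\}-1\{x\ge x_j\}\big)\,d(\Pi-\nu).$$

Then $\xi_j(t)-\xi_j(0)=\eta_{j-1}(t)-\eta_j(t)$, with $\eta_{-1}=\eta_{m+1}=0$. Let $\xi_j^\circ$ be the centered count in the core $A_j(0)\setminus\bigcup_iE_i$. With all coefficients evaluated at $t=0$, put

$$G_j=f'(g_{j+1})-f'(g_j)+\frac{2a_{j+1}\xi^\circ_{j+1}}{\lambda_{j+1}}-\frac{2a_j\xi^\circ_j}{\lambda_j}.$$

We claim that

$$Z(t)-Z(0)=\sum_{j=0}^mG_j\eta_j(t)+O_{L^2}\big(\sqrt N\rho+\sqrt m\,\rho/h+1\big).\tag{10}$$

Freezing the coefficients in (7) at $t=0$ costs $O(\sqrt N\rho)$ in $L^2$. Next, split $A_j(t)$ into its core and its boundary part. Then $\xi_j^2-n_j$ is the sum of three terms: the same expression for the core, the same expression for the boundary part, and twice the product of the two centered counts.

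The core terms cancel in $Z(t)-Z(0)$. The boundary terms are centered and independent for each $t$, with $L^2$ norms $O(N\rho)$, so they contribute $O(\sqrt m\,\rho/h)$. The products, together with $Z_1$, give the sum in (10). The error in (10) is $o(\sqrt{\Sigma\rho})$.

Conditionally on the cores, the sum in (10) is a compensated Poisson integral. Its integrand is bounded by $\max_j|G_j|\prec h+(Nh)^{-1/2}$. The conditional variance of its increment between $t$ and $t'$ is $\sum_jG_j^2\,\nu(\Delta_j)$, where $\Delta_j$ is the set of stimuli that lie on different sides of edge $j$ for $t$ and $t'$. Integrating over $x$ at fixed $z$ gives

$$\nu(\Delta_j)=Nq(x_j)\,\mu_{x_j}(t-t')+O(N\rho^2).$$

Uniformly for $1\le j<m$,

$$EG_j^2=w^2\left[h^2g'^2+\frac{2g^2}{Nhq}\right]_{x=x_j}+o\Big(h^2+\frac1{Nh}\Big).$$

For every $j$ we also have $\|G_j^2\|_2\le C(h^2+1/(Nh))$, and the $G_j$ are 1-dependent. The conditional variance therefore has mean $\Gamma_N(t-t')+o(\Sigma\rho)$ and standard deviation $O(\Sigma\rho/\sqrt m)$.

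Thus the normalized conditional covariances converge in probability to those of $W$. The normalized integrand tends uniformly to zero, so the conditional characteristic functions converge to the Gaussian ones. ∎

## 3 Illustration for a model cell

Call the irrelevant components *isotropic* if $\mathsf C(x)=\mathsf c(x)I$ and $\mu_x(u)=\mu(x)|u|$. This holds for spherically symmetric stimuli, and it always holds when $D=2$. Define

$$H_0=\int\mathsf c\,p\,w\,g'^2dx,\qquad V_1=\int\mu\,q\,w^2g'^2dx,\qquad V_2=2\int\mu\,w^2g^2dx.\tag{11}$$

Section 4 shows that, with the best bin width, the squared error is proportional to $\mathcal K^{2/9}N^{-8/9}$, where

$$\mathcal K=\frac{V_1^2V_2}{H_0^6}.\tag{12}$$

The random factor of proportionality has the same limiting law for every objective function.

As an example, let $z$ be spherically symmetric and independent of $x$, and let $p$ be constant on $[-L,L]$. Take a gain proportional to $e^{\Lambda x/2L}$ on this range and constant beyond it. The largest and smallest firing rates then differ by a factor $e^\Lambda$.

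This gain has two corners. It is a uniform limit of admissible gains whose derivatives converge in $L^2$, and the integrals (11) converge along such a sequence. Strict inequalities between two given orders therefore carry over to admissible gains.

Put $\psi(a)=\int_0^\Lambda e^{-ay}dy$. Up to a factor that does not depend on the order $\alpha$,

$$\mathcal K(\alpha)=\frac{\psi(2\alpha-1)^2\,\psi(2\alpha-2)}{\psi(\alpha)^6}.$$

With $y=e^{-\Lambda}$, this gives

$$\frac{\mathcal K(2)}{\mathcal K(1)}=\frac{32}{9\Lambda}\,\frac{(1-y)(1+y+y^2)^2}{(1+y)^5}\le\frac{32}{9\Lambda}.\tag{13}$$

Least squares is thus more accurate than information maximization once the firing rate varies 36-fold, and **its advantage is unbounded as $\Lambda$ grows**. The idealized formula predicts the opposite. According to it, the squared error of least squares is larger by the factor $\psi(3)\psi(1)/\psi(2)^2$, which lies between $1$ and $4/3$.

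The reason can be seen in $V_2$. For information, $wg=1$, so every bin contributes the same roughness, including bins in which the cell rarely fires. Higher orders suppress these bins.

As $\Lambda\to\infty$, the order that minimizes $\mathcal K(\alpha)$ tends to $3/2$. Indeed, for any $\eta>0$ and uniformly on $\alpha\ge1+\eta$,

$$\mathcal K(\alpha)\sim\frac{\alpha^6}{(2\alpha-1)^2(2\alpha-2)}.$$

The logarithmic derivative of the right side has the sign of $(2\alpha-3)(3\alpha-2)$. To exclude smaller orders, use $\psi(\alpha)^2\le\psi(2\alpha-1)\psi(1)$, which gives $\mathcal K(\alpha)\ge\psi(2\alpha-2)/\psi(\alpha)^2$. This bound is at least $\psi(2\eta)/4$ for $1/2\le\alpha\le1+\eta$, and at least $\psi(-1)/\Lambda^2$ for $\alpha\le1/2$. Both exceed $\mathcal K(3/2)$ when $\eta$ is small and $\Lambda$ is large.

## 4 Comparison of Performance with Finite Data

We first determine how the error depends on the number of bins. Define

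$$\gamma(\beta)=\begin{cases}(1+\beta)/3,&0\le\beta\le1/3,\\ 2(1-\beta)/3,&1/3\le\beta\le2/5,\\ (2-\beta)/4,&2/5\le\beta<1.\end{cases}$$

The unique maximum of this function is $\gamma(1/3)=4/9$.

**Theorem 1.** *Under the assumptions of Section 2, for every $\epsilon>0$, with probability tending to one,*

$$N^{-\gamma(\beta)-\epsilon}\le|\delta v|\le N^{\epsilon}\big(N^{-\gamma(\beta)}+h^2+m/N\big).$$

*In particular, $|\delta v|=N^{-\gamma(\beta)+o_P(1)}$ for $1/5\le\beta\le2/3$.*

*Proof of the upper bound.* Lemmas 1 and 2(a) give $\hat v\to e$ in probability. Put $d=|\delta v|$. By (5) and Lemma 2(b), with probability tending to one,

$$cNd^2\le|b|d+N^\kappa(\sigma(d)+\sigma_0).$$

Comparing the left side with each term on the right gives

$$d\le CN^\kappa\Big[h^2+\frac mN+\sqrt{\frac{\sigma_0}N}+\Big(\frac hN\Big)^{1/3}+\min\Big\{\Big(\frac mN\Big)^{2/3},\frac{m^{1/4}}{\sqrt N}\Big\}\Big].$$

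The last three terms add up to $N^{-\gamma+o(1)}$.

*Proof of the lower bound.* Fix a small $\epsilon>0$, and put $\rho=N^{-\gamma-\epsilon}$ and $\rho'=N^{-\gamma-2\epsilon}$. Let $u$ be a unit vector with $b\cdot u=|b|$. We will find a point with $|t|\le\rho$ that beats the whole ball $|t|\le\rho'$ by a diverging amount. We search only where $t\cdot u\ge\rho'$, so the linear term in (5) can only help.

*Case $\beta\le2/5$.* Put

$$r=(\Sigma/N^2)^{1/3}.$$

Then $r=N^{-\gamma+o(1)}$ and $Nr^2=\sqrt{\Sigma r}\ge cN^{1/9}$. It follows that $\rho/h\to0$, $\Sigma\rho\ge N^c$ and $N\rho^2=o(\sqrt{\Sigma\rho})$. By (5) and Lemma 2(b),

$$\sup_{|t|\le\rho'}\mathcal L(t)-\mathcal L(0)\le|b|\rho'+o_P(\sqrt{\Sigma\rho}).$$

For fixed $\tau\in(0,1]$,

$$\mathcal L(\tau\rho u)-\mathcal L(0)\ge|b|\rho'+Z(\tau\rho u)-Z(0)-o(\sqrt{\Sigma\rho}).$$

Pass to a subsequence along which $u$ and $\Gamma_N/\Sigma$ converge. By Lemma 3, the normalized noise along this ray converges, at finitely many values of $\tau$, to a nondegenerate Brownian motion. Brownian motion takes positive values on $(0,1]$ almost surely. So a suitable finite set of $\tau$ contains, with probability as close to one as desired, a point that wins by a positive multiple of $\sqrt{\Sigma\rho}$.

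*Case $\beta>2/5$.* Now $1/4<\gamma<\beta$, and we take $2\epsilon<\beta-\gamma$. Both balls are much wider than a bin, so we compare extreme values.

Let $T'$ be a net of mesh $hN^{-\epsilon/4}$ in the ball $|t|\le\rho'$. Let $T$ be a lattice of spacing $hN^{\epsilon/4}$ in the ball $|t-\rho u/2|\le\rho/4$. Their sizes are $N^{\zeta'+o(1)}$ and $N^{\zeta+o(1)}$, where

$$\zeta'=(D-1)\big(\beta-\gamma-\tfrac74\epsilon\big)<\zeta=(D-1)\big(\beta-\gamma-\tfrac54\epsilon\big).$$

Four contributions are uniformly $o_P(\sqrt m)$:

* the quadratic drift, because $N\rho^2=N^{\beta/2-2\epsilon}$;
* the increments of $Z_1$ from $0$ to $T\cup T'$, by (8);
* the values of $Z_3$ on $T\cup T'\cup\{0\}$, by (7);
* the change in $Z$ between a point of the smaller ball and its nearest point in $T'$, by Lemma 2(b).

It therefore suffices to prove that, with probability tending to one,

$$\max_TZ_2-\max_{T'}Z_2\ge c\sqrt{m\ln N}.\tag{14}$$

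For sets $A,A'$ with counts $n,n'$ and centered counts $\xi,\xi'$, the covariance of $\xi^2-n$ and $\xi'^2-n'$ is $2\nu(A\cap A')^2$. Hence ${\rm Var}\,Z_2(t)=(1+o(1))S^2$, where $S^2=2\sum_ja_j(0)^2\asymp m$.

Two inner slabs belonging to directions a distance $d$ apart overlap in $\nu$-measure $O(Nh^2/d)$. The inner bins therefore contribute at most

$$C\,\frac hd\sum_{j,j'}\frac{\nu(A_j(t)\cap A_{j'}(t'))}{\lambda_j(t)}\le Cm\,\frac hd\tag{15}$$

to the covariance of $Z_2(t)$ and $Z_2(t')$. All the contributions are nonnegative, so the bound also holds for any subset of the inner bins.

Divide $[-L,L]$ into $J=\lfloor N^{1/8}\rfloor$ equal intervals. Keep only the bins whose $C\rho$-neighborhood lies within one interval. This discards $O(mN^{-1/8})$ bins, whose total contribution is $\prec\sqrt m\,N^{-1/16}$ on $T\cup T'$.

Let $Y_i(t)$ be $\sqrt J/S$ times the contribution to $Z_2(t)$ of the kept bins in interval $i$. The vectors $Y_1,\dots,Y_J$ depend on disjoint sets of stimuli, so they are independent. Their coordinates have bounded moments of every order.

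We use the following result of Chernozhukov, Chetverikov and Kato [10, Proposition 2.1]. Let $Y_1,\dots,Y_J$ be independent centered vectors in $\mathbb R^M$, and let $A\ge1$. Suppose that

* $J^{-1}\sum_iEY_i(t)^2\ge1/2$ for all $t$;
* $J^{-1}\sum_iE|Y_i(t)|^{2+l}\le A^l$ for all $t$ and $l=1,2$;
* $E\max_t|Y_i(t)|^4\le2A^4$ for all $i$.

Then $J^{-1/2}\sum_iY_i$ and the centered Gaussian vector with the same covariance give every rectangle the same probability, up to an error

$$C\big[(A^2J^{-1}\ln^7(MJ))^{1/6}+(A^2J^{-1/2}\ln^3(MJ))^{1/3}\big].$$

In our case $M$ is polynomial in $N$, so we can take $A=N^\kappa$ with $\kappa$ arbitrarily small. The error tends to zero.

The Gaussian coordinates have variances $1+o(1)$. By a union bound, their maximum over $T'$ is at most $(1+o_P(1))\sqrt{2\zeta'\ln N}$. On $T$, their correlations are $O(N^{-\epsilon/4})$ by (15). Slepian's comparison with an equicorrelated vector shows that their maximum over $T$ is at least $(1-o_P(1))\sqrt{2\zeta\ln N}$. This proves (14). ∎

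To compare objective functions we need the prefactor, which comes from the limiting distribution.

**Theorem 2.** *Suppose in addition that $1/5<\beta<2/5$ and $\Gamma_N/\Sigma\to\Gamma$. With $r=(\Sigma/N^2)^{1/3}$ and $W$ as in Lemma 3,*

$$\frac{\delta v}{r}\ \Rightarrow\ \arg\max_\tau\Big\{W(\tau)-\tfrac12\tau^TH\tau\Big\}.\tag{16}$$

*The maximizer is almost surely unique and nonzero.*

*Proof.* In this range $r/h\le N^{-c}$, $|b|=o(Nr)$ and $\sigma_0=O(1)$. Also $Nr^2=\sqrt{\Sigma r}\ge cN^{1/9}$. Theorem 1 gives $|\delta v|\le h$ with probability tending to one.

If $2^{i-1}r<|\delta v|\le\min(2^ir,h)$ for some $i\ge1$, then (5) forces $\omega(2^ir,1)\ge c\,4^iNr^2$. By Lemma 2(c), this has probability at most $C2^{-3i/2}$ on $\Omega_N$. Summing over $i$ shows that $\delta v/r$ is tight.

By (5), Lemma 3 and Lemma 2(c), the process $(\mathcal L(r\tau)-\mathcal L(0))/(Nr^2)$ converges in distribution to the field in (16), uniformly on compact sets. The limit has continuous paths. It tends to $-\infty$ at infinity and has a unique maximizer, by [7, Lemmas 2.5 and 2.6]. The argmax theorem [11, Theorem 3.2.2] gives (16).

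Along a ray, $W$ is a Brownian motion. The field in (16) is therefore positive at points arbitrarily close to zero, so its maximizer is nonzero. ∎

**Corollary.** *For any sequence of bin numbers with $m\to\infty$ and $m\le N^{1-\epsilon}$, and any $c_N\to0$,*

$$\Pr\big(|\delta v|\le c_NN^{-4/9}\big)\to0.$$

*If $m\asymp N^{1/3}$, then $|\delta v|=O_P(N^{-4/9})$.*

*Proof.* Pass to subsequences along which $\beta$ and $\Gamma$ exist. If $\beta\ne1/3$, apply Theorem 1. If $\beta=1/3$, apply Theorem 2, noting that $r\ge cN^{-4/9}$ always, and that $r\asymp N^{-4/9}$ when $m\asymp N^{1/3}$. ∎

We can now rank the objective functions. Let $\Xi$ be the maximizer of $W_0(\tau)-|\tau|^2/2$, where $W_0$ is the field of Lemma 3 for the Euclidean norm. The law of $\Xi$ depends only on $D$.

**Theorem 3.** *Suppose that the irrelevant components are isotropic.*

*(a) For $1/5<\beta<2/5$ we have $\delta v/\ell\Rightarrow\Xi$, where*

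$$\ell^3=\frac{NhV_1+V_2/h^2}{N^2H_0^2}.$$

*The best bin width is $h=(2V_2/(NV_1))^{1/3}$. It gives $\ell=(27\mathcal K/4)^{1/9}N^{-4/9}$.*

*(b) If $\mu/\mathsf c$ is constant, then within the Rényi family*

$$\frac{d\ln\mathcal K}{d\alpha}\Big|_{\alpha=1}=2\big(\langle\ln g\rangle_{\mu}-\langle\ln g\rangle_{\mu pg'^2/g}\big),$$

*where the subscripts are the weights of normalized averages over $[-L,L]$. Information is not the best order unless these two averages coincide.*

*(c) If $g$ is monotone, there is an admissible $f$, depending on $P$ and $g$, with $\mathcal K(f)<\inf_{\alpha>0}\mathcal K(\alpha)$.*

*Proof.* (a) Here $H=H_0I$ and $\Gamma_N(u)=(NhV_1+V_2/h^2)|u|$. Apply Theorem 2 along subsequences, and use the fact that $W_0(a\,\cdot)$ has the law of $\sqrt a\,W_0$. Minimizing over $h$ gives the stated values. Bin numbers with $\beta\ne1/3$ do worse, by Theorem 1.

(b) Multiplying $w$ by a constant does not change $\mathcal K$, so we may take $w=g^{\alpha-2}$. At $\alpha=1$, the logarithmic derivatives of $H_0$, $V_1$ and $V_2$ are $\langle\ln g\rangle_{\mu pg'^2/g}$, $2\langle\ln g\rangle_{\mu pg'^2/g}$ and $2\langle\ln g\rangle_\mu$. Substitute these in (12).

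(c) Take $w=(g/\max g)^{\alpha-2}$. Then $\mathcal K(\alpha)$ is continuous on $[0,\infty)$. As $\alpha\to\infty$, dominated convergence gives $H_0\to0$. Meanwhile $V_2$ stays bounded below, because $g$ is maximal on an interval at one end of the range. The Cauchy–Schwarz inequality gives $V_1\ge cH_0^2$. Hence $\mathcal K(\alpha)\to\infty$, and the infimum is attained at some $\alpha_*\ge0$.

Fix $Nh^3$ at its best value for $\alpha_*$. By the Cauchy–Schwarz inequality, the continuous weights $w$ that minimize $\ell$ are exactly the nonzero multiples of

$$w_*=\frac{\mathsf c}{\mu\,g}\cdot\frac{Nh^3\,p\,g'^2}{Nh^3\,p\,g'^2+2g}.\tag{17}$$

This weight vanishes where $g'=0$. It is therefore not proportional to $g^{\alpha_*-2}$, and it gives a strictly smaller $\ell$.

Since $g$ is monotone, $w_*$ is constant on its level sets. So $w_*$ is a continuous function of $g$. Approximate this function uniformly by a smooth positive function that is constant near $0$ and near $\infty$, and take the approximation as $f''$. A close enough approximation preserves the strict inequality. ∎

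Equation (17) shows what the best objective does. It starts from the weight $1/g$ of information and multiplies it by $\mathsf c/\mu$. It then discounts each edge by the fraction of $EG_j^2$ that reflects a true difference in gain.

Finally, we show that the sharp edges are responsible for these effects. Let $\mathcal L^u$ be the objective (2) with all edges shifted by $uh$, and put

$$\bar{\mathcal L}=\int_0^1\mathcal L^u\,du.$$

The idea is that of Scott's averaged shifted histogram [12], applied to the objective. The next result is the counterpart, for these divergences, of the classical results for kernel estimators [5, 6].

**Theorem 4.** *Under the assumptions of Section 2, if $1/4<\beta<1/3$, the exact maximizer of $\bar{\mathcal L}$ on the hemisphere satisfies*

$$\sqrt N\,\delta v\Rightarrow\mathcal N(0,H^{-1}BH^{-1}).$$

*Proof.* Lemma 1 and the moment bounds (7)–(9) hold uniformly in $u$. They pass to the average by Minkowski's inequality.

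When there are at most $2N$ spikes, $\bar{\mathcal L}$ has Lipschitz constant at most $N^C$. To see this, note that a move of size $d$ changes the counts only for a set of shifts of measure $O(Nd/h)$. The terms of (2), and their derivatives in $P_j$, are polynomially bounded in $N$. It therefore suffices to work on a net of polynomial size. The proof of the upper bound in Theorem 1 applies, and gives $|\delta v|\le N^{-2/5}$ with probability tending to one. We now expand each part of the objective on this ball.

The linear part is

$$\bar Z_1(t)=\int\varphi(v(t)\cdot s,\,t)\,d(\Pi-\nu).$$

Here $\varphi(y,t)$ is the average of $f'(g_j)$ over the positions of the bin that contains $y$. It is constant for $y$ near and beyond each end of the range. Its derivatives up to second order are bounded uniformly in $h$. As $h\to0$, they converge to the derivatives of $f'(E[g(x)\mid v(t)\cdot s=y])$. Consequently

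$$\bar Z_1(t)-\bar Z_1(0)-t\cdot U\prec\sqrt N|t|^2,$$

where $U$ is a compensated Poisson integral whose integrand converges boundedly to $wg'(z-E[z\mid x])$. Hence $U/\sqrt N\Rightarrow\mathcal N(0,B)$.

For an inner bin, the averaged term of $Z_2$ is a double Poisson integral with kernel

$$\int_0^1\frac{a_j^u(t)}{\lambda_j^u(t)}\,1\{s,s'\in A_j^u(t)\}\,du.$$

Between $0$ and $t$, this kernel changes by $O(|t|/(Nh^2))$. The change is supported where both $s$ and $s'$ lie in the slab $|x-x_j|\le2h$, which has $\nu$-measure $O(Nh)$.

For even $k$, the $k$th moment of a double Poisson integral is a sum over partitions of its $2k$ arguments into blocks of size at least two. Each term integrates the product of kernels over one variable per block [13, Chapter 12]. There are at most $k$ blocks, so the change in the $j$th term is $O(|t|/h)$ in $L^k$. These changes have a bounded range of dependence. Each outer bin contributes $O(\sqrt{|t|}+N^{-1/2})$ in $L^k$. Thus

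$$\bar Z_2(t)-\bar Z_2(0)\prec m^{3/2}|t|+N^{-1/5}.$$

For $1/4<\beta<1/3$, both $m^{3/2}$ and $|b|$ are at most $N^{1/2-c}$, and $\bar Z_3\prec N^{-c}$. Combining these bounds with (5) gives

$$\bar{\mathcal L}(t)-\bar{\mathcal L}(0)=t\cdot U-\tfrac N2t^THt+o_P(1+N|t|^2),$$

uniformly on the ball. Therefore $\sqrt N\,\delta v=H^{-1}U/\sqrt N+o_P(1)$. ∎

This limit is the error formula of [3]. By the matrix Cauchy–Schwarz argument given there, information is again the best Rényi order for the averaged objective.

## 5 Conclusions

We compared divergences for estimating one relevant dimension when the objective is computed from histograms. Under the assumptions of Section 2, no diverging number of equal bins up to $N^{1-\epsilon}$ gives the $1/N$ law. The best attainable order of the squared error is $N^{-8/9}$.

At the best bin width, the error depends on the roughness created by sampling noise in the bins. This roughness is absent from the idealized theory, and information does not weight it optimally. With isotropic irrelevant components, least squares can be better by any factor, and for monotone gains a non-polynomial divergence improves on the whole Rényi family. For the binned estimator in this setting, the question left open in [3] has a positive answer.

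These results concern global maximizers with $D$ fixed and $N$ large. They do not contradict the simulations of [3], which used $D$ comparable to $N$ and a finite number of optimization steps. We have not treated several relevant dimensions, or a prior histogram that is itself noisy. Within the regime studied here, the better remedy is to average the objective over bin positions, which recovers both the $1/N$ law and the advantage of information.

## References

[1] L. Paninski. Convergence properties of three spike-triggered analysis techniques. *Network: Comput. Neural Syst.*, 14:437–464, 2003.

[2] T. Sharpee, N. C. Rust, and W. Bialek. Analyzing neural responses to natural signals: maximally informative dimensions. *Neural Computation*, 16:223–250, 2004.

[3] T. O. Sharpee. Comparison of objective functions for estimating linear-nonlinear models. arXiv:0801.0311, 2008.

[4] R. S. Williamson, M. Sahani, and J. W. Pillow. The equivalence of information-theoretic and likelihood-based methods for neural dimensionality reduction. *PLoS Comput. Biol.*, 11:e1004141, 2015.

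[5] H. Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics*, 58:71–120, 1993.

[6] R. W. Klein and R. H. Spady. An efficient semiparametric estimator for binary response models. *Econometrica*, 61:387–421, 1993.

[7] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18:191–219, 1990.

[8] M. Banerjee and I. W. McKeague. Confidence sets for split points in decision trees. *Ann. Statist.*, 35:543–574, 2007.

[9] F. Balabdaoui, C. Durot, and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli*, 25:3276–3310, 2019.

[10] V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45:2309–2352, 2017.

[11] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[12] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.*, 13:1024–1040, 1985.

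[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
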